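# The Sketching Complexity of Pattern Matching in Any Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how small a sketch of a $d$-dimensional text with $N$ cells can be if it must decide the exact occurrence of a rectangular pattern whose shape is not known in advance. The bound holds for every fixed $d$, every alphabet size, and every error probability $\delta\in[1/N,1/3]$. For constant error and at least $N$ letters, it is $\Theta((\log N)^{1-1/d})$ bits per cell. For strings over at least $N/\delta$ letters we also find the leading constant: the optimum is $2\log(1/\delta)\pm O(1)$ bits per letter.

## 1 Introduction

A text that is kept only to be searched need not be recoverable. It can be replaced by a randomized *sketch* that tells, with a small probability of error, whether a given pattern occurs in it. Bar-Yossef, Jayram, Krauthgamer, and Kumar [1] asked whether such a sketch can be much shorter than the text. For binary strings they proved that it cannot, even when all patterns have one prescribed, logarithmic length.

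We ask how far this impossibility theorem extends. Many texts have large alphabets, and some, such as images and tables, have several dimensions. If the shape of the pattern is prescribed, a Bloom filter [3] of the windows of that shape takes $O(\log(1/\delta))$ bits per cell, whatever the alphabet and the dimension. A substitute for the text, however, must serve patterns of all shapes. A text with $N$ cells may contain $\Theta(N^2)$ distinct patterns, so a filter holding all of them is far too large.

**Results.** Consider a $d$-dimensional text with $N=n^d$ cells over $\sigma\ge2$ letters, where $d$ is fixed, and an error probability $1/N\le\delta\le1/3$. Write

$$L=\log N,\qquad S=\log\min\{\sigma,N\},\qquad B=\log(1/\delta).$$

Our main result, proved in Section 4, is that the optimal size of a public-coin sketch for rectangular patterns of arbitrary shape is

$$\Theta\Big(N\cdot\min\Big\{S,\ B^{1/d}\big(L^{1/d}S^{1-1/d}\big)^{1-1/d}\Big\}\Big).\tag{1}$$

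The upper bound has no false negatives, while the lower bound allows two-sided error. For constant $\delta$, the number of bits per cell has the following order.

| Dimension | Any alphabet | $\sigma\ge N$ |
|---|---|---|
| 1 | $1$ | $1$ |
| 2 | $\min\{S,(S\log N)^{1/4}\}$ | $\sqrt{\log N}$ |
| 3 | $\min\{S,S^{4/9}(\log N)^{2/9}\}$ | $(\log N)^{2/3}$ |

This gives the exact range of the phenomenon found in [1]. At constant error, sketching saves at most a constant factor over the $N\log\sigma$ bits of the text if and only if

$$\log\sigma=O\big((\log N)^{(d-1)/(2d-1)}\big).$$

For strings this means bounded alphabets. For matrices it means alphabets of size $2^{O((\log N)^{1/3})}$.

Our second result sharpens (1) for strings. Over any alphabet, $2n\log(1/\delta)+O(n)$ bits suffice, and when $\sigma\ge n/\delta$, $2n\log(1/\delta)-O(n)$ bits are necessary. Thus, for large alphabets and small $\delta$, a filter for all substrings costs asymptotically twice as much as a filter for $n$ keys. This is proved in Section 3.

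**Techniques.** A shortest absent substring of the pattern can only arise from a missing letter or at a place where the text offers a choice of extensions. A telescoping sum shows that about $2n$ keys describe all these cases, and we show how to recognize them with $O(n)$ further bits.

In higher dimensions, this string sketch handles the patterns with a small cross-section. For the other patterns we store the repetitive regions of the text exactly, together with their boundaries. This either answers the query or leaves only polylogarithmically many candidate positions.

For the lower bound we place high-entropy cells along widely spaced antidiagonal bands. A box with its corner on a band meets the band in a small simplex, whose content serves as an address. By enlarging the box, one can read the low-entropy cells behind that address. Doing so for all addresses reveals a constant fraction of the information in the bands.

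**Related work.** The closest work is [1]. Its idea of predicting a symbol from the preceding ones, now called augmented indexing, underlies our decoding step. Jayram and Woodruff [11] developed a version for large alphabets and small error. Reassembling a random array from its windows is studied under the name of shotgun assembly [12].

Space bounds for filters go back to Carter et al. [4]. Storing values without their keys, as we do in Section 3.1, is the retrieval problem [6, 9]. That section also uses minimal absent words [8] and the counting of special factors through differences of the factor complexity [5]. Filters of fixed-length substrings have been used for text search, for instance in [10]. Weak prefix search [2] also avoids storing the strings, but promises nothing for absent patterns.

To our knowledge, the bounds previously available for patterns of arbitrary shape and constant error were $\Omega(N)$, from [1], and $O(NS)$, from hashing the letters. As in [1], our concern is the size of the sketch, and we make no claims about running time.

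## 2 Preliminaries

### 2.1 Communication complexity

Alice holds the text and Bob holds the pattern. They share random coins, and Alice sends Bob a single message of $s$ bits, the sketch. For every text and pattern, Bob's answer must be wrong with probability at most $\delta$. The majority of $t$ independent runs errs with probability at most $(4\delta(1-\delta))^{t/2}$. Hence, for $\delta\le1/3$, the error can be reduced to any fixed power of $\delta$ at the cost of a constant factor in $s$.

We write $\Pi$ for the sketch together with the coins. If $Z$ is a function of a random text, then

$$s\ \ge\ I(Z;\Pi)=H(Z)-H(Z\mid\Pi),\tag{2}$$

since the coins are independent of the text. We also use Fano's inequality [7]: if $Z$ takes at most $2^h$ values and can be guessed from $W$ with error $\varepsilon$, then $H(Z\mid W)\le H_2(\varepsilon)+\varepsilon h$. Here $H_2$ is the binary entropy function.

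### 2.2 Pattern matching with arbitrary shapes

A *text* is an array $x$ indexed by $\{0,\dots,n-1\}^d$ with entries from an alphabet of size $\sigma$. A *box* is a product of $d$ integer intervals, and its *shape* is its vector of side lengths. Shapes are compared coordinatewise. In the problem $\mathrm{PM}^d_{N,\sigma}$, Bob receives an array $y$ of any shape in $\{1,\dots,n\}^d$ and must decide whether it equals the content of some box of $x$. A sketch has *one-sided error* if Bob always accepts a pattern that occurs.

**Notation.** Logarithms are binary. Implicit constants depend only on $d$, and $N$ is assumed sufficiently large in terms of $d$. Besides $L,S,B$, we use

$$E=L^{1/d}S^{1-1/d},\qquad R=B^{1/d}E^{1-1/d}.$$

Thus (1) reads $\Theta(N\min\{S,R\})$. Note that $\max\{S,L^{1/d}\}\le E\le L$ and $E/S=(L/S)^{1/d}$. For a nonnegative vector $v$, we write $|v|$ for the sum of its coordinates.

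## 3 One-dimensional pattern matching

Here $d=1$ and $N=n$. The upper bound of this section is also a component of the general construction.

### 3.1 Upper bound

**Proposition 1.** *For every $\sigma$ and $1/n\le\delta\le1/3$, the problem $\mathrm{PM}^1_{n,\sigma}$ has a sketch with one-sided error $\delta$ and size $2n\log(1/\delta)+O(n)$.*

*Proof.* Let $\#$ be a new letter. A *factor* is a finite substring of the two-sided infinite repetition of $x\#$. A pattern, which does not contain $\#$, occurs in $x$ exactly when it is a factor. Let $p(\ell)\le n+1$ be the number of factors of length $\ell$.

An *extension* of a factor $w$ is a factor $awb$, where $a,b$ are letters. Let $e(w)\ge1$ be the number of extensions, and call $w$ *special* if $e(w)\ge2$. The empty word is special. Summing over all factors gives

$$\sum_w(e(w)-1)=\sum_{\ell\ge0}\big(p(\ell+2)-p(\ell)\big)\le 2n+1-p(1).\tag{3}$$

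For each factor $w$, fix a *default* extension $a_wwb_w$. The *keys* are the factors of length one and all non-default extensions. By (3), there are at most $2n+1$ keys.

Write a nonempty factor as $u=au'=u''b$. Its *label* consists of three bits, stating whether $u$ is special, whether $a=a_{u'}$, and whether $b=b_{u''}$. Call $u$ *listed* if $u'$ or $u''$ is special. By (3), the number of listed factors is at most $2\sum_{w\text{ special}}e(w)\le8n$.

An unlisted factor has label (no, yes, yes). Indeed, $u'$ and $u''$ have only their default extensions. This forces the last two bits, and it forces every extension of $u$ to be $a_{u''}ub_{u'}$.

*The sketch.* Put $\lambda=\lceil\log(2/\delta)\rceil$. The coins specify an infinite sequence of independent pairs $(f,g)$ of random functions on words, with values in $\{0,1\}^3$ and $\{0,1\}^\lambda$ respectively. A pair is *suitable* if $f$ gives every listed factor its label and $g$ vanishes on every key. This has probability at least $\pi=2^{-24n-(2n+1)\lambda}$.

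Alice sends the index of the first suitable pair, provided it is at most $2/(\pi\delta)$. Otherwise, which by Markov's inequality has probability at most $\delta/2$, she tells Bob to accept. The message has $2nB+O(n)$ bits.

*The query.* Bob labels the nonempty substrings $u$ of $y$ in order of length, regarding the empty word as special. If he has declared $u'$ or $u''$ special, he uses $f(u)$. Otherwise he uses (no, yes, yes). By induction, every substring that is a factor gets its true label.

He then *probes* every letter of $y$. He also probes every substring $awb$, unless the labels of $aw$ and $wb$ state that $a=a_w$ and $b=b_w$. He accepts if $g$ vanishes on all probed words.

If $y$ occurs, every probed word is a key, so Bob accepts. Otherwise, fix a shortest substring $u$ of $y$ that is not a factor. Either $u$ is a letter, or $u=awb$ with $aw$ and $wb$ factors. In the latter case both labels are correct and $u$ is not the default extension of $w$. So $u$ is probed in either case. Since $u$ is not a key, $g(u)$ is uniform conditioned on suitability, and Bob accepts with probability at most $2^{-\lambda}\le\delta/2$. ∎

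### 3.2 Lower bound

**Theorem 1.** *If $1/n\le\delta\le1/3$ and $\sigma\ge n/\delta$, then every $\delta$-error sketch for $\mathrm{PM}^1_{n,\sigma}$ has size at least $2n\log(1/\delta)-O(n)$. This holds even if patterns have length at most two.*

*Proof.* Let $q=\lceil n/\delta\rceil$, and let $X$ be a uniformly random string of $n$ distinct letters out of $q$. Then

$$H(X)\ge n\log(q-n)\ge n\log(n/\delta)-n.$$

Let $A$ be the set of letters of $X$, and let $\widehat A$ be the set of those of the $q$ letters that Bob accepts as patterns. The set $\widehat A$ is determined by $\Pi$, so

$$H(A\cap\widehat A\mid\Pi)\le\mathbb E|\widehat A|\le n+\delta q\le3n.$$

Each letter lies in $A\setminus\widehat A$ with probability at most $\delta n/q\le\delta^2$. Therefore $H(A\mid\Pi)\le3n+qH_2(\delta^2)=O(n)$.

Next fix $i$. Give $b\in A$ weight $\omega(b)=1$ if Bob accepts the pattern $X_ib$, and weight $\omega(b)=\delta$ otherwise. Only one such pattern occurs, so the total weight $W$ has expectation at most $1+2\delta n\le3\delta n$. Entropy is at most cross-entropy with respect to $\omega/W$. Together with Jensen's inequality, this gives

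$$H(X_{i+1}\mid X_i,A,\Pi)\le\mathbb E\log\frac{W}{\omega(X_{i+1})}\le\log(3\delta n)+\delta\log(1/\delta).$$

Given $A$, the first letter has entropy at most $\log n$. The chain rule now yields $H(X\mid\Pi)\le n\log(\delta n)+O(n)$, and (2) completes the proof. ∎

## 4 Multidimensional pattern matching

We now prove (1). Proposition 2 gives the upper bound and Theorem 2 the lower bound.

### 4.1 Upper bound

**Proposition 2.** *For fixed $d\ge1$, every $\sigma\ge2$, and $1/N\le\delta\le1/3$, the problem $\mathrm{PM}^d_{N,\sigma}$ has a sketch with one-sided error $\delta$ and size $O(N\min\{S,R\})$.*

*Proof.* If $\sigma>N$, the players first map the alphabet at random to $\lceil2N/\delta\rceil$ letters. An absent pattern has a mismatch at each of at most $N$ positions, so it stays absent except with probability $\delta/2$. We may therefore assume that letters have $O(S)$ bits, and aim for error $\delta/2$.

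Sending the text now costs $O(NS)$ bits, and Proposition 1 gives $O(NR)$ when $d=1$. It remains to achieve $O(NR)$ when $d\ge2$ and $R\le S$. The main tool is a sketch that nearly locates blocks of one shape.

**Lemma 1.** *Let $\emptyset\ne I\subseteq\{1,\dots,d\}$, and let $r$ and $t_i$, $i\in I$, be positive integers with $S\prod_{i\in I}t_i\ge L$. Put $w_i=2rt_i$ for $i\in I$ and $w_i=1$ otherwise. Suppose all $w_i\le n$, and let $V=\prod_iw_i$.*

*There is a sketch of $O(NS/r)$ bits from which Bob, given an array $z$ of shape $w$, computes a set $\Lambda(z)$ of positions that contains all occurrences of $z$. With probability at least $1-N^{-4}$, either $\Lambda(z)$ contains only occurrences, or $|\Lambda(z)|\le2V^5$.*

*Proof.* Call a box in the text *frequent* if its content occurs at least $V^3$ times, and *rare* otherwise. Sub-boxes of frequent boxes are frequent. Alice sends a dictionary of the contents of all frequent boxes of shape at most $w$. It has at most $V\cdot N/V^3$ entries of $O(VS)$ bits each, which is within the budget because $V\ge r$. A frequent box of shape at most $w$ can now be described, with its content, in $O(L)$ bits.

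Partition $\mathbb Z^d$ into a grid of *tiles*, with side $t_i$ in each direction $i\in I$ and side 1 in the others. Put $m=|I|$, and group the tiles into a coarser grid with $r$ tiles per side in the directions of $I$. The coarse boxes that lie inside the text are the *cores*. Every box of shape $w$ in the text contains a core.

For a core $C$, let $F(C)$ be the union of all frequent boxes of shape at most $w$ that contain $C$. Let $F^+(C)$ consist of the cells obtained from cells of $F(C)$ by changing each coordinate in $I$ by at most one. A tile is *full* if it lies in $F(C)$. It is a *fringe* tile if it meets $F^+(C)$ and is not full.

For each core, Alice sends a random fingerprint of its content, of $\lceil5L\rceil$ bits. She also sends the text on all its full and fringe tiles.

*Size.* Fix a core $C$ and a tile $T_0\subseteq C$. Index tiles by their displacement $u\in\mathbb Z^I$ from $T_0$. Full and fringe tiles have $|u_i|\le2r$. The definition of $F(C)$ implies:

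$(*)$ If $c\in F(C)$, then the smallest box containing $T_0$ and $c$ is frequent, has shape at most $w$, and lies in $F(C)$.

Apply $(*)$ to a corner of a full tile $u$ that is farthest from $T_0$. It follows that the tiles lying coordinatewise between $0$ and $u$ are all full and form a frequent box. Now fix a direction $i\in I$. In each row of tiles in that direction, the full tiles with $u_i\ge0$, if any, form one frequent box, and so do those with $u_i<0$. Thus $O(r^{m-1})$ references to the dictionary describe all full tiles.

There are also only $O(r^{m-1})$ fringe tiles. This is clear for those with some $|u_i|\le1$. For any other fringe tile $u$, let $\epsilon\in\{\pm1\}^I$ be its sign vector. By $(*)$, the tile $u-2\epsilon$ is full. Within this orthant, the full tiles form an initial segment of each diagonal in direction $\epsilon$. So each of the $O(r^{m-1})$ diagonals carries at most two such fringe tiles. Alice sends the fringe tiles letter by letter.

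As $L\le S\prod t_i$, one core costs $O(r^{m-1}S\prod t_i)$ bits. There are at most $N/(r^m\prod t_i)$ cores, so the total is $O(NS/r)$.

*The query.* For each box $W$ of shape $w$, Bob fixes a core $C\subseteq W$ and places $z$ on $W$. He compares $z$ with the fingerprint of $C$ and with all cells of $W$ that were sent for $C$. If everything agrees, he puts the position of $W$ in $\Lambda(z)$. Every occurrence passes. With probability at least $1-N^{-4}$ none of the fingerprint comparisons is a collision, and we assume this.

Suppose $W$ passes but is not an occurrence. We claim that $z$ agrees with the text on a rare sub-box of $W$. The box $W$ is itself rare, since otherwise $W\subseteq F(C)$ and all of it was compared. Grow $C$ into $W$ by moving one face at a time by one step, and let $Q$ be the first rare box in this sequence. Either $Q=C$ or $Q\subseteq F^+(C)$. In both cases Bob has verified $Q$, which proves the claim.

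Such a $W$ is determined by a sub-box of $z$, for which there are at most $V^2$ choices, and by one of the fewer than $V^3$ occurrences of its content. So there are at most $V^5$ false positions. If there is even one, then $z$ contains the content of a rare box and has fewer than $V^3$ true occurrences. ∎

We return to the proposition. Let $\tau$ be the least power of two with $\tau^d\ge L/S$. Since $R\le S$, we have $(E/B)^{1/d}=E/R\ge E/S=\Theta(\tau)$. We can therefore choose a power of two $K=2^k\ge2\tau$ with $K=\Theta((E/B)^{1/d})$. Then $K=O(L)$ and

$$K^{d-1}B=\Theta(R),\qquad \tau S/K=\Theta(R).\tag{4}$$

For a pattern shape $a$, put $\alpha_i=\lfloor\log(a_i/K)\rfloor\ge-k$. Call the shape *wide* if

$$\sum_i\min\{\alpha_i,j\}\ge j/2\quad\text{for some integer }0\le j\le dk,\tag{5}$$

and *narrow* otherwise. Alice sends a sketch for each kind, and Bob uses the one that fits his pattern.

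*Narrow shapes.* Choose a direction with the largest $\alpha_i$, and call the other $d-1$ side lengths the *cross-section*. We claim that narrow shapes have only $O(K^{d-1})$ cross-sections.

Let $\gamma$ list the $d-1$ remaining $\alpha_i$, and let $\mu=\max_i\gamma_i$. There are at most $K^{d-1}$ cross-sections with $\mu<0$. If $\mu\ge dk$, then (5) holds with $j=dk$, because its left side is at least $2dk-(d-2)k$. In the remaining case $0\le\mu<dk$, put $h=-\sum_i\gamma_i$. The failure of (5) at $j=\mu$ gives $\mu<2h$. Hence $h\ge1$, and each value of $h$ allows $O(h^{d-1})$ vectors $\gamma$. Each of these corresponds to $K^{d-1}2^{-h}$ cross-sections. Summing over $h$ proves the claim.

Fix a direction and a cross-section, and treat the content of a slice with that cross-section as one letter. Each of the at most $n^{d-1}$ placements of the cross-section gives a string of length $n$. Concatenate these strings with separators, and pad with separators to length $2N$. Matching patterns with this cross-section is now a string problem. Proposition 1 solves it with error $\delta/2$ in $O(NB)$ bits. By (4), all narrow shapes together cost $O(NR)$.

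*Wide shapes.* Consider all pairs $(g,\beta)$ with $g\in\{0,\dots,k\}$, $\beta\in\mathbb Z^d$, $\sum_i\beta_i=0$, and $\max_i\beta_i<2d(g+1)$. For each pair, Alice applies Lemma 1 with

$$I=\{i:\tau2^{\beta_i}\ge1\},\qquad t_i=\tau2^{\beta_i},\qquad r=2^gK/(2\tau).$$

The set $I$ is nonempty and $\prod_{i\in I}t_i\ge\tau^d\ge L/S$. All the volumes $V$ are bounded by some $V_0=L^{O(1)}\le n$. Thus the lemma applies. Each $g$ allows $O((g+1)^{d-1})$ vectors $\beta$, so the total size is

$$O\Big(\sum_{g\ge0}(g+1)^{d-1}2^{-g}\cdot N\tau S/K\Big)=O(NR).$$

Alice also sends one copy of the text in which the letters are hashed, by an independent random function, to $\lceil\log(8V_0^5/\delta)\rceil=O(\log L+B)$ bits. This is $O(R)$ bits per cell. Indeed, $R\le S\le E$ implies $B\le R$, and $d\ge2$ implies $R\ge L^{1/(2d)}$.

Let the shape of $y$ satisfy (5) for some $j$, and put $g=\lfloor j/(2d)\rfloor$. The integers $\min\{\alpha_i,j\}-g$ have nonnegative sum. Decrease them to obtain $\beta$ with sum zero. Then $(g,\beta)$ is one of Alice's pairs. Its shape $w$ fits inside $y$, since $w_i=K2^{g+\beta_i}\le a_i$ for $i\in I$.

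Bob calls a position $p$ for $y$ a *candidate* if $p+o\in\Lambda(z)$ for every block $z$ of shape $w$ in $y$, where $o$ is the offset of the block. He accepts if the hashed pattern matches the hashed text at some candidate. Every occurrence makes him accept.

Except with probability $N^{-3}\le\delta/4$, the conclusion of Lemma 1 holds for all blocks of $y$. In that event either every $\Lambda(z)$ is exact, so that all candidates are occurrences, or there are at most $2V_0^5$ candidates. In the second case a false candidate passes the hashed comparison with probability at most $\delta/4$ in total. This proves Proposition 2. ∎

### 4.2 Lower bound

**Theorem 2.** *For fixed $d\ge1$, every $\sigma\ge2$, and $1/N\le\delta\le1/3$, every $\delta$-error sketch for $\mathrm{PM}^d_{N,\sigma}$ has size $\Omega(N\min\{S,R\})$.*

*Proof.* For $\sigma\le3$ we need only $\Omega(N)$. Theorem 1 of [1] states that, at error $1/10$, binary texts of length $n'$ with patterns of length $m$ require $(n'-m+1)(1-H_2(1/5))$ bits, provided $n'\le m+2^m/10$. Take $m=\lceil L\rceil+4$ and $n'=n^{d-1}(n-m+1)+m-1$. Cut such a text into $n^{d-1}$ pieces of length $n$ with overlaps $m-1$, and use the pieces as the rows of a $d$-dimensional text. Patterns of shape $m\times1\times\dots\times1$ then give the bound.

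From now on $\sigma\ge4$. We use letters consisting of a *marker* bit and a *value* of $b=\lfloor S\rfloor-1=\Theta(S)$ bits. The parameters below are chosen afresh.

*Parameters.* Fix a constant $\eta>0$ such that $1/\eta$ is an integer and

$$(2d+2)\eta+H_2(2\eta)\le1/4.\tag{6}$$

Let $c_j=\binom{j+d-1}{d-1}$ be the number of nonnegative integer vectors $v$ with $|v|=j$. Put $T_0=\lceil\log(N/\eta)\rceil$, and let $\tau$ be least with $b\sum_{j<\tau}c_j\ge T_0$. Then $\tau=\Theta((L/S)^{1/d})$. Choose integers $0\le b_j\le b$, for $0\le j<\tau$, such that

$$T:=\sum_{j<\tau}c_jb_j\in[T_0,\ T_0+4^d].$$

This is possible for the following reason. The identity $\sum_{i<j}c_i=(j/d)c_j$ gives $c_j\le\sum_{i<j}c_i+4^d$ for all $j$. Take $b$ copies of each $c_j$ and insert them in increasing order of $j$. By induction, consecutive subset sums differ by at most $4^d$.

Let $E_0=\sum_jb_j$. From $T/c_{\tau-1}\le E_0\le\tau b$ we get $E_0=\Theta(E)$. Finally, put

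$$h=\min\{b,\lfloor B\rfloor,\lfloor\eta^dE_0\rfloor\},\qquad k=\lfloor(E_0/h)^{1/d}\rfloor,\qquad G=k^dh,$$

$$g=\lceil\tau/(\eta k)\rceil,\qquad K=kg.$$

For large $N$ these satisfy

$$1\le h=\Theta(\min\{S,B\}),\quad k\ge1/\eta,\quad 2^{-d}E_0\le G\le E_0,\quad \tau/\eta\le K\le k+\tau/\eta.\tag{7}$$

In particular, $K=O(L^{1/d})$. Since $h\le B$, a constant number of repetitions lets us assume that the sketch errs with probability at most $\eta2^{-h}$.

*The distribution.* The *layer* of a cell $u$ is $|u|\bmod dK$. Cells of layer 0 are *anchors*, and exactly these have marker 1. The values of the cells are independent:

- A cell of layer $j<\tau$ has a uniform value in $\{0,\dots,2^{b_j}-1\}$.
- A cell of layer at least $\tau$ that lies in the lattice $g\mathbb Z^d$ has a uniform value in $\{0,\dots,2^h-1\}$.
- Every other cell has value 0.

The *window* of an anchor $p$ is $p+\{0,\dots,K-1\}^d$. In it, the cell $p+v$ has layer $|v|$. An anchor is *inner* if its window lies in the text. There are $M=\Theta(N/K)$ inner anchors.

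The *address* of an anchor $p$ is the content of the simplex $\{p+v:v\ge0,\ |v|<\tau\}$, provided this lies in the text. It consists of $T$ uniform bits. The *phase* of $p$ is $p\bmod g$, taken coordinatewise. The *record* of an inner anchor is its phase together with the content of its window. Let $\mathcal W$ be the multiset of the $M$ records, without their positions.

A window contains $k^d$ lattice cells, which we index in the natural order by $z\in\{0,\dots,k-1\}^d$. Such a cell is *deep* if all $z_i\ge\tau/g$. Its offset $v$ then has all $v_i\ge\tau$. Since $\lceil\tau/g\rceil\le2\eta k$, at most $2d\eta k^d$ lattice cells are not deep. In particular, the deep cells of a window carry at least $G/2$ random bits.

We need one observation about windows that may overlap. Let $p\ne p'$, and suppose that, for each $v$ in some set, the values at $p+v$ and $p'+v$ are both uniform on $\ell_v$ bits. Then all these pairs agree with probability exactly

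$$2^{-\sum_v\ell_v}.\tag{8}$$

Indeed, the pairs are the edges of disjoint paths in direction $p'-p$, and the values can be exposed along each path.

The next two lemmas show that $\mathcal W$ has large entropy, and that the sketch removes a constant fraction of that amount.

**Lemma 2.** $H(\mathcal W)\ge M(G/2-1)$.

*Proof.* The *spine* of an inner anchor $p$ consists of the cells $p+je_1$, $0\le j<\tau$, where $e_1$ is the first unit vector. Let $Z_p$ be its content, let $Z$ be the tuple of all $Z_p$, and let $Y$ be the rest of the text. The spines are disjoint, so $H(Z\mid Y)=ME_0$.

Order the inner anchors by their first coordinate, breaking ties arbitrarily. Consider a cell $p+v$ of the window of $p$ that is outside the spine of $p$. If it belongs to any spine, it belongs to that of $p+v-|v|e_1$, which precedes $p$. Hence $Y$ and the earlier spines $Z_{<p}$ determine the window of $p$ outside its spine.

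Let $\nu_p$ count the records in $\mathcal W$ that have the phase of $p$ and agree with this known part of its window. Given $Y$, $Z_{<p}$ and $\mathcal W$, there are at most $\nu_p$ possibilities for $Z_p$. Another anchor with the same phase contributes to $\nu_p$ only if it agrees with $p$ on $T-E_0$ address bits and on all deep cells. By (8) and $2^T\ge N$,

$$\mathbb E\,\nu_p\le1+N2^{-(T-E_0)-G/2}\le1+2^{E_0-G/2}.$$

Jensen's inequality and $G\le E_0$ now give $H(Z_p\mid Y,Z_{<p},\mathcal W)\le E_0-G/2+1$. Summing over $p$, we obtain

$$H(\mathcal W)\ge I(\mathcal W;Z\mid Y)\ge M(G/2-1).\qquad∎$$

**Lemma 3.** $H(\mathcal W\mid\Pi)\le M(G/4+O(\log L))$.

*Proof.* Sort the inner anchors by address, breaking ties by position, and call them $p_1,\dots,p_M$. We reveal their records in three stages and apply the chain rule.

First reveal the sorted list of addresses and the corresponding phases. Since $2^T=O(N)=O(KM)$, their entropy is at most

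$$\log\binom{2^T+M}{M}+Md\log g=O(M\log L).$$

Next reveal, in each window, the lattice cells that are neither deep nor part of the address. This costs at most $2d\eta G$ bits per window.

It remains to reveal the deep cells, which we do in lexicographic order within each window. Consider the deep cell of $p_i$ with index $z$, and let $v$ be its offset. The box with opposite corners $p_i$ and $p_i+v$ contains the entire address simplex. Its content is already known except for the value at $p_i+v$, because its other deep cells come earlier in the order. Using $\Pi$, run Bob on all $2^h$ completions of this box. Guess the least accepted value, or 0 if none is accepted.

Suppose that no other anchor has the address of $p_i$. An occurrence of any completion starts at a marked cell with that address, and hence at $p_i$. So the true completion occurs and no other does. The $2^h$ queries are functions of the text alone and do not depend on the coins. Therefore all of them are answered correctly except with probability $\eta$.

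By (8), a fixed inner anchor shares its address with another anchor with probability at most $N2^{-T}\le\eta$. Sorting does not change the number of inner anchors with a shared address. Thus, for each deep index $z$, the error probability of the guess, averaged over $i$, is at most $2\eta$. By Fano's inequality and concavity, the third stage costs at most $Mk^d(H_2(2\eta)+2\eta h)$ bits.

By (6) and $h\ge1$, the second and third stages together cost at most $MG/4$. ∎

We have $G=\Theta(E)$ and $E\ge L^{1/d}$, so $\log L=o(G)$. The two lemmas and (2) give

$$s\ge M\big(G/4-O(\log L)\big)=\Omega(NE/K).$$

By (7), $K=O((E/h)^{1/d}+\tau)$, and therefore

$$E/K=\Omega\big(\min\{h^{1/d}E^{1-1/d},\ E/\tau\}\big).$$

Here $E/\tau=\Theta(S)$. Since $h=\Theta(\min\{S,B\})$ and $E\ge S$, the first term is $\Omega(\min\{S,R\})$. This proves Theorem 2. ∎

**Remark.** Every pattern used in the proof of Theorem 2 has $O(\log N)$ cells. Hence, up to a constant factor, supporting all patterns of this size already costs as much as supporting patterns of every size.
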